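# THE DIMENSION-FREE RATE OF BFGS WITH AN EXACT LINE SEARCH ON THE EUCLIDEAN NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast BFGS with an exact line search minimizes $f(x)=\|Ax\|$ when the dimension may exceed the number of iterations. Suppose that the initial matrix is the identity, $f(x_0)=1$, and the spectrum of $A^TA$ lies in $[1,\kappa]$, where $\kappa$ exceeds an absolute constant. We prove that, for $k\ge2$, the worst value of $f(x_k)$ over all dimensions lies between
$$e^{-2}\prod_{j\ge1}\min\Big\{1,\frac{(c\kappa)^j}{k^2}\Big\}\qquad\text{and}\qquad\prod_{j\ge1}\min\Big\{1,\frac{(C\kappa\log^4k)^j}{k^2}\Big\},$$
with absolute constants $c,C>0$. For fixed $\kappa$ the worst-case rate is therefore $\exp(-(\log k)^{2-o(1)})$, faster than every power of $k$ but far from linear. For each fixed $m>0$ we also find the exact exponent of $\kappa$, as $\kappa\to\infty$, in the worst-case number of iterations needed to reach accuracy $\kappa^{-m}$. It is unbounded in $m$, and exceeds the exponent for steepest descent when $m>1$.

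**Key words.** BFGS, nonsmooth, exact line search, worst-case complexity, Stieltjes string

**AMS subject classifications.** 90C53, 65K05, 34B20

## 1. Introduction.

On a convex quadratic, the BFGS method with an exact line search reproduces the conjugate gradient method [Naz79]. It therefore minimizes $\|Ax\|^2$ at a linear rate governed by the square root of the condition number $\kappa$ of $A^TA$, whatever the dimension $n$. Nonasymptotic rates are now also known for more general smooth convex functions [JJM24, DJYZ26].

The function $\|Ax\|$ has the same level sets, but is nonsmooth at its minimizer. Lewis and Overton [LO08] proved that BFGS with an exact line search converges on the Euclidean norm with Q-linear rate $1/2$ when $n=2$. For larger $n$ they observed a limiting rate on $\|Ax\|$ that depends on $n$ but not on $A$. They contrasted this with steepest descent, whose rate depends on $\kappa$. For Armijo–Wolfe line searches, convergence on the Euclidean norm in $\mathbf R^n$ was proved by Guo and Lewis [GL18], and extended to all norms by Xie [Xie26]. Chen [Che26] constructed nonsmooth functions on $\mathbf R^4$ on which the linear rate is arbitrarily slow.

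The comparison in [LO08] fixes $n$ and lets the iteration count $k$ grow, whereas the bound for steepest descent holds uniformly in $n$. We ask what BFGS guarantees on $\|Ax\|$ uniformly in $n$. Apart from the lower bound common to all Krylov methods, we know of no earlier result on this question.

The answer is a succession of power laws. With the normalization of Section 2, and ignoring constant and logarithmic factors attached to $\kappa$, the worst-case error for large $\kappa$ is
$$\frac{\kappa}{k^2}\ \ (\kappa^{1/2}\le k\le\kappa),\qquad\frac{\kappa^3}{k^4}\ \ (\kappa\le k\le\kappa^{3/2}),\qquad\frac{\kappa^6}{k^6}\ \ (\kappa^{3/2}\le k\le\kappa^2),\qquad\ldots$$
The mechanism is that each iteration removes one direction from the Hessian approximation, much as a Lanczos step does, but also inserts a new eigenvalue $1/f(x_k)$. Later iterations must deal with the eigenvalues that earlier ones inserted.

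In Section 3 we make this precise by reducing the iteration to a string equation. The upper bound is proved in Section 4. In Section 5 we construct one run in Hilbert space that gives the lower bound for all $k$. Section 6 compares the result with steepest descent, and Section 7 records what remains open.

## 2. The Algorithm.

We work in a real Hilbert space, of finite or infinite dimension, and use matrix notation. Given $x_0\ne0$ and a bounded positive definite $H_0$ with bounded inverse, BFGS for the norm sets
$$u_k=x_k/\|x_k\|,\qquad s_k=-\alpha_kH_ku_k,\qquad x_{k+1}=x_k+s_k,\qquad y_k=u_{k+1}-u_k,$$
where $\alpha_k$ minimizes $\|x_{k+1}\|$, and
$$H_{k+1}=\Big(I-\frac{s_ky_k^T}{s_k^Ty_k}\Big)H_k\Big(I-\frac{y_ks_k^T}{s_k^Ty_k}\Big)+\frac{s_ks_k^T}{s_k^Ty_k}.$$
If an iterate is zero, all later iterates are taken to be zero. The inverses $B_k=H_k^{-1}$ satisfy
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}.$$

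The substitution $x\mapsto Ax$ turns BFGS on $\|Ax\|$, started with the identity matrix, into this iteration with $H_0=AA^T$. We therefore assume
$$\|x_0\|=1,\qquad I\le H_0\le\kappa I,\qquad\kappa\ge2,\tag{2.1}$$
and let $E_k(\kappa)$ be the supremum of $\|x_k\|$ over all such runs. Dimension at most $k+1$ suffices in this supremum. Indeed, the compressions of $H_0,\ldots,H_k$ to the span of $x_0,\ldots,x_k$ obey the same update and produce the same first $k$ steps.

For $\Lambda>1$ and real $k\ge0$, define
$$P(k,\Lambda)=\prod_{j\ge1}\max\{1,k^2/\Lambda^j\}.$$
Then
$$P(k,\Lambda)=\frac{k^2}{\Lambda}\,P(k/\sqrt\Lambda,\Lambda)\qquad(k^2\ge\Lambda),\tag{2.2}$$
and comparing a sum with an integral gives
$$\frac{2\log^2k}{\log\Lambda}-2\log k\le\log P(k,\Lambda)\le\frac{2\log^2k}{\log\Lambda}\qquad(k\ge1).\tag{2.3}$$
The letters $c$ and $C$ denote positive absolute constants whose values may change.

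## 3. Reduction to a String.

Write
$$\beta_k=\|x_k\|,\qquad r_k=1/\beta_k,\qquad\gamma_k=\beta_{k+1}/\beta_k=\cos\theta_k,\qquad\tau_k=\tan(\theta_k/2),$$
$$\xi_k=r_k^2,\qquad\ell_k=\xi_{k+1}-\xi_k=r_k^2\tan^2\theta_k,\qquad w_k=\beta_{k+1}^2\tau_k^2.$$
Let $M_k$ be the compression of $B_k$ to $u_k^\perp$, let $b_k$ be the projection of $B_ku_k$ on $u_k^\perp$, and put $d_k=M_k^{-1}b_k$. Since $B_k(u_k-d_k)$ is a positive multiple of $u_k$, the search direction is $d_k-u_k$. If $d_0=0$ then $x_1=0$, and we exclude this trivial case. With $e_k=d_k/\|d_k\|$, define
$$U_k(z)=z\beta_k^2\,b_k^TM_k^{-1}(I-zM_k)^{-1}b_k,\qquad R_k(z)=e_k^T(I-zM_k)^{-1}e_k.$$

**PROPOSITION 3.1.** *For all $k$ we have $\|d_k\|=\cot\theta_k>0$ and $M_{k+1}=M_k'\oplus r_k$, where $M_k'$ is the compression of $M_k$ to $e_k^\perp$. Furthermore, $R_k=1+\ell_kU_k$ and*
$$U_{k+1}=\frac{U_k}{R_k}+V_k,\qquad V_k(z)=\frac{w_kz}{\beta_k-z}-m_kz,\qquad m_k=\frac1{\ell_k\,e_k^TM_k^{-1}e_k}.\tag{3.1}$$

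*Proof.* Assume $d_k\ne0$ and drop the index. The new iterate is orthogonal to $d-u$, so $\cot\theta=\|d\|$ and $u_+=u\cos\theta+e\sin\theta$. With $q=e\cos\theta-u\sin\theta$ we find
$$s=\beta q\sin\theta,\qquad\frac{yy^T}{s^Ty}=r(q+\tau u_+)(q+\tau u_+)^T.$$
The remaining part $\widehat B$ of $B_+$ annihilates $q$ and differs from $B$ by a multiple of $uu^T$. In particular $\widehat Bu_+=\widehat Be/\sin\theta$. Let $v$ be the projection of $Me$ on $\{u,e\}^\perp$. Relative to $u_+^\perp=\{u,e\}^\perp\oplus\mathbf Rq$, we obtain
$$M_+=M'\oplus r,\qquad b_+=\frac v{\sin\theta}\oplus r\tau\ne0.$$
The relation $R=1+\ell U$ follows from $\beta^2\|d\|^2=1/\ell$. Taking Schur complements in $I-zM$ and in $M$ gives
$$1-\frac1R=\frac z{e^TM^{-1}e}+z\,v^TM'^{-1}(I-zM')^{-1}v.$$
Substituting in the definition of $U_+$, and using $\beta_+^2/\sin^2\theta=1/\ell$, proves (3.1). □

By (2.1) and the proposition, $\kappa^{-1}I\le M_k\le r_kI$. Hence
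$$U_k(z)=\int\frac{z\,d\mu_k(\zeta)}{\zeta-z},\qquad R_k(z)=\ell_k\int\frac{\zeta\,d\mu_k(\zeta)}{\zeta-z},\tag{3.2}$$
for a positive measure $\mu_k$ on $[\beta_k,\kappa]$ of total mass $1/\ell_k$. Write $U_k(z)=J_kz+L_kz^2+\cdots$ near zero, so that $0\le L_k\le r_kJ_k$.

**LEMMA 3.2.** *We have $J_k\le\frac52\beta_k$ and, for $p\le k$,*
$$J_k+\sum_{p\le j<k}m_j=J_p+\sum_{p\le j<k}w_jr_j\le3\beta_p,\qquad\sum_{j\ge p}w_j\le\tfrac12\beta_p^2.$$

*Proof.* Expanding (3.1) gives
$$J_{k+1}=J_k+w_kr_k-m_k,\qquad L_{k+1}=L_k+w_kr_k^2-\ell_kJ_k^2.$$
(The first relation is a form of the radial energy identity in [Xie26, Lemma 2].) Put $X=r_kJ_k$ and $a=1/\gamma_k-1$. In one step the quantity $r_kJ_k+L_k$ increases by at most
$$aX+\gamma_k(1-\gamma_k)-(a^2+2a)X^2.$$
This is nonpositive if $X\ge1$, and is always at most $\frac12$. When $X\le1$ the quantity itself is at most $2$, and this is the case initially because $J_0\le u_0^TB_0u_0\le1$. So the quantity never exceeds $\frac52$. The other claims follow from
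$$w_jr_j=\frac{\gamma_j^2}{1+\gamma_j}(\beta_j-\beta_{j+1})\le\tfrac12(\beta_j-\beta_{j+1}).\qquad□$$

By a *solution* at $z$ we mean a continuous piecewise linear function $\varphi(\xi)$ whose values $\varphi_j$ and right slopes $\varphi_j'$ at the nodes $\xi_j$ satisfy
$$\varphi_{j+1}=\varphi_j+\ell_j\varphi_j',\qquad\varphi_{j+1}'=\varphi_j'+V_j(z)\varphi_{j+1}.$$
This is the equation of a Stieltjes string [KK74] with lengths $\ell_j$ and masses $m_j$, together with an extra potential that has poles at the values $\beta_j$. The Wronskian of two solutions is constant. By (3.1), one solution is
$$\psi_j=R_0R_1\cdots R_{j-1},\qquad\psi_j'=U_j\psi_j.$$

For nonreal $z$, put $Q=\operatorname{Im}(z\overline{\varphi'}\varphi)/\operatorname{Im}z$. Direct calculation gives
$$Q(\xi_{j+1})-Q(\xi_j)=\ell_j|\varphi_j'|^2-\frac{w_j|z|^2}{|z-\beta_j|^2}|\varphi_{j+1}|^2.\tag{3.3}$$
For $\varphi=\psi$, formula (3.2) and the Cauchy–Schwarz inequality give
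$$-Q(\xi_j)=|z\psi_j|^2\int\frac{d\mu_j(\zeta)}{|\zeta-z|^2}\ge\ell_j|\psi_j'|^2.\tag{3.4}$$

## 4. An Upper Bound in Every Dimension.

**THEOREM 4.1.** *For all $\kappa\ge2$ and $k\ge2$, we have $E_k(\kappa)\le1/P(k,C\kappa\log^4k)$.*

The proof compares two estimates for $\Phi_k(t)=-\log\psi_k(-t)$.

**LEMMA 4.2.** *For all $t>0$ we have $\Phi_k(t)\le C\sqrt{tr_k}$. In particular, $k\le C\sqrt{\kappa r_k}$.*

*Proof.* At $z=-t$ we have $(1+tr_j)^{-1}\le R_j<1$ and $-tJ_j\le U_j<0$. By (3.1),
$$\frac{(\log R_j)^2}{\ell_j}\le\frac{(1-R_j)^2}{\ell_jR_j}\le U_j-U_{j+1}+tm_j.$$
Lemma 3.2 now gives $\sum_{j\ge p}(\log R_j)^2/\ell_j\le3t\beta_p$.

Group the indices $j<k$ according to the condition $2^l<r_{j+1}\le2^{l+1}$. The first index of a group contributes at most $\log(1+2^{l+1}t)\le C\sqrt{2^lt}$ to $\Phi_k(t)$. The others have $r_j>2^l$ and total length at most $4^{l+1}$, so by Cauchy–Schwarz they also contribute at most $C\sqrt{2^lt}$. Summing over $l$ proves the first claim. The second follows from $R_j(-\kappa)\le\frac12$. □

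The next estimate treats the first $p$ inserted eigenvalues as outliers, as is customary in the analysis of conjugate gradients [AL86].

**LEMMA 4.3.** *For $0\le p\le k$,*
$$k\le C\sqrt\kappa\,\log(\kappa r_k)\Big(p+\sqrt{r_k/r_p}\Big).$$

*Proof.* By Lemma 4.2 we may assume $r_p>4$, and by Section 2 we may assume that the dimension is at most $k+1$. Cramer's rule and Proposition 3.1 give
$$\psi_k(z)=\frac{\det(I-zM_k)}{\det(I-zM_0)\prod_{j<k}(1-zr_j)}.\tag{4.1}$$
Let $\sigma$ be the arcsine probability measure on $[1/\kappa,1]$, and let $G$ be the Green function of this interval with pole at infinity. Thus $\int\log|\lambda-\lambda'|\,d\sigma(\lambda')-G(\lambda)$ is constant, $G$ vanishes on the interval, and $G(0)\ge2/\sqrt\kappa$. From (4.1),
$$kG(0)=\int\log|\psi_k(1/\lambda)|\,d\sigma(\lambda)+\Big(\sum_{j<k}G(r_j)-\operatorname{tr}G(M_k)\Big).\tag{4.2}$$

We first bound the integral. For $\varphi=\psi$, relations (3.3) and (3.4) extend by continuity to all but finitely many real $z=1/\lambda$. Put
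$$Y_j=1-Q(\xi_j)+\sum_{l<j}\ell_l|\psi_l'|^2.$$
By (3.4) and Cauchy–Schwarz, $|\psi_{j+1}|^2\le r_{j+1}^2Y_j$. Hence (3.3) and $\|b_0\|\le1$ give
$$Y_{j+1}\le Y_j\Big(1+\frac{\tau_j^2r_j^2}{(r_j-\lambda)^2}\Big),\qquad Y_0\le1+\operatorname{dist}(\lambda,\operatorname{spec}M_0)^{-2}.$$
An interval of length $\epsilon$ has $\sigma$-measure at most $C\sqrt\epsilon$, so
$$\int\log Y_0\,d\sigma\le C\log(k+2)\le C\log(\kappa r_k).$$
There are at most $p$ factors with $r_j\le4$, and the logarithm of each has integral at most $C$. The logarithms of the other factors sum to at most $2\sum_{j<k}\tau_j^2\le\log r_k$. So the integral in (4.2) is at most $C(p+\log(\kappa r_k))$.

For the second term, note that $M_k$ is unitarily equivalent to a compression of $M_0\oplus\operatorname{diag}(r_0,\ldots,r_{k-1})$. List the eigenvalues $\lambda_l$ of the latter matrix in decreasing order, and likewise the eigenvalues $\lambda_l'$ of $M_k$, padded with zeros. Then $\lambda_l'\le\lambda_l$, and by (4.1)
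$$\Phi_k(\beta_p)=\sum_l\log\frac{r_p+\lambda_l}{r_p+\lambda_l'}.$$
With $G_+(\lambda)=G(\max\{1,\lambda\})$, the second term in (4.2) equals $\sum_l(G_+(\lambda_l)-G_+(\lambda_l'))$. The summands with $\lambda_l<r_p$ total at most $Cp\log r_p$. If $\lambda_l\ge r_p$, then
$$G_+(\lambda_l)-G_+(\lambda_l')\le C\log r_p\,\log\frac{r_p+\lambda_l}{r_p+\lambda_l'}.$$
Indeed, $G'(\lambda)\le C/(r_p+\lambda)$ for $\lambda\ge r_p/2$. If $\lambda_l'<r_p/2$, the remaining increment is at most $G(r_p/2)\le C\log r_p$, while the last logarithm is at least $\log\frac43$.

The second term is therefore at most $C(p+\Phi_k(\beta_p))\log r_p$, and Lemma 4.2 completes the proof. □

*Proof of Theorem 4.1.* Fix $k$. Let $C_1\ge2$ be the constant in Lemma 4.3, and put $\Lambda=16C_1^2\kappa\log^2(\kappa r_k)$. We claim that $r_j\ge P(j,\Lambda)$ for $j\le k$. This is trivial if $j^2\le\Lambda$. Otherwise take $p=\lceil j/\sqrt\Lambda\rceil\le2j/\sqrt\Lambda<j$. The lemma gives $r_j/r_p\ge j^2/\Lambda$, and the claim follows from (2.2) by induction.

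If $k^2\le\kappa$ or $\log r_k\ge2\log^2k$, the theorem is immediate from the definition of $P$ and (2.3). In the remaining case $\Lambda\le C\kappa\log^4k$, and the claim proves it. □

## 5. A Slow Example.

**THEOREM 5.1.** *There are absolute constants $c,\kappa_0>0$ such that, for each $\kappa\ge\kappa_0$, some run in Hilbert space satisfying (2.1) has*
$$\|x_k\|\ge e^{-2}/P(k,c\kappa)\qquad\text{for all }k.$$

Let $\Gamma\ge10$ be an absolute constant, to be fixed in Lemma 5.3, and let $K\ge\Lambda$ be parameters exceeding a sufficiently large absolute constant. Define
$$\varrho(z)=\Big(\frac{1-z/\Gamma}{1-z/(\Gamma K)}\Big)^{1/2},\qquad\varrho(0)=1.$$
By Stieltjes inversion, $1-\varrho(z)=\int z\,d\mu_0(\zeta)/(\zeta-z)$ for a positive, absolutely continuous measure $\mu_0$ on $[\Gamma,\Gamma K]$. Its mass is $\sqrt K-1$, and $\int d\mu_0/\zeta\le1/(2\Gamma)$.

In $\mathbf R\oplus L^2(\mu_0)$ take $x_0=(1,0)$ and $d_0=(0,1)$. Let $M_0$ be multiplication by $1/\zeta$, and set
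$$H_0=(0\oplus M_0^{-1})+2(x_0-d_0)(x_0-d_0)^T.$$
Block inversion shows that $M_0$ and $d_0$ agree with the notation of Section 3, so $U_0=1-\varrho$. It also gives $\|B_0\|\le\frac12+\frac3{2\Gamma}\le1$. Since $\|H_0\|\le\Gamma K+2\sqrt K$, condition (2.1) holds with $\kappa=2\Gamma K$.

Put $\delta_j=\log(r_{j+1}/r_j)$. For $r\ge1$, let $\nu(r)\ge\sqrt\Lambda$ be defined by $P(\nu(r),\Lambda)=r$.

**PROPOSITION 5.2.** *If $\delta_j\le1/\nu(r_j)$ for all $j<q$, then $\delta_q\le C\sqrt{\Lambda/K}\,/\nu(r_q)$.*

*Proof of Theorem 5.1, given the proposition.* Take $\Lambda$ to be a sufficiently small constant multiple of $K$. By induction, $\delta_j\le1/\nu(r_j)$ for all $j$. Suppose $r_k>e^2$. The $\delta_j$ with $j<k$ and $r_j\ge r_k/e^2$ sum to at least $1$, and each is at most $1/\nu(r_k/e^2)$. Hence $k\ge\nu(r_k/e^2)$, that is, $r_k\le e^2P(k,\Lambda)$. □

For the rest of the section we assume the hypothesis of the proposition. By (2.3), $\log\nu(r)\ge\sqrt{\log r}$, so
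$$\delta_j\le\Lambda^{-1/2}\quad(j<q),\qquad\sum_{j<q}\delta_j^3(1+\log r_{j+1})\le C\Lambda^{-1/2}.\tag{5.1}$$
Put $\eta=\sqrt\Lambda/\nu(r_q)\le1$ and $\rho=P(1/\eta,\Lambda)\ge1$. Then $\nu(\rho)\ge1/\eta$, and using (2.2) we obtain
$$\eta^2=\rho/r_q,\qquad\delta_j\le\eta\quad\text{whenever }j<q\text{ and }r_j\ge\rho.\tag{5.2}$$

Let $\ell_*=\min\{\ell_q/2,\xi_q\}$ and $\xi_*=\xi_q+\ell_*$. Consider any point $\xi\in[1,\xi_*]$. Let $k\le q$ be the index with $\xi_k\le\xi<\xi_{k+1}$, and write $r=r_k$, so that $\xi\le2r^2$. For $\psi$ and a second solution $\chi$, define
$$F(z)=-\frac{\psi(\xi)}{\psi'(\xi)}=-\frac1{U_k(z)}-(\xi-\xi_k),\qquad D(z)=\frac{\chi(\xi)}{\chi'(\xi)}.$$
By (3.2) and (3.4),
$$\operatorname{Im}(zF(z))>0\quad(\operatorname{Im}z>0),\qquad F(-t)\ge\xi_{k+1}-\xi\quad(t>0).\tag{5.3}$$

We will bound $\ell_*^2$ by $(FD)(-t)$ at $\xi=\xi_*$. This product decays like $1/t$ across any range in which the spectrum behaves as if it were absolutely continuous. One such range is $[\Gamma,\Gamma K]$. Another is $[\beta_q,1/\rho]$, where the poles $\beta_j$ are too closely spaced for the string to resolve them. The underlying idea, that absolutely continuous spectrum forces reflectionless behavior, comes from Breimesser and Pearson [BP00] and Remling [Rem11]. We prove the quantitative form needed here directly.

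We begin with a Hardy inequality. For negative $z$ we consider real solutions and define $Q=\varphi\varphi'$.

**LEMMA 5.3** (positivity). *Let $p\le k$, and let $z$ be negative or in the upper half-plane, with $|z|\ge\Gamma\beta_p$. For a solution $\varphi$ on $[\xi_p,\xi]$, put*
$$g_j=\beta_j\varphi_j,\qquad\mathcal E=|g_p|^2+\sum_{p\le j<k}\frac{|g_{j+1}-g_j|^2}{2\sinh\delta_j}.$$
*Then $|g_j|^2\le C(1+\log(r_j/r_p))\mathcal E$ for $p\le j\le k$, and*
$$Q(\xi)-Q(\xi_p)+|g_p|^2\ge\tfrac14\mathcal E+\tfrac12|g_k|^2.$$

*Proof.* The first claim is Cauchy–Schwarz. For both kinds of $z$ we have $Q(\xi)\ge Q(\xi_k)$ and
$$Q(\xi_{j+1})-Q(\xi_j)\ge\ell_j|\varphi_j'|^2-w_j\big(1+3\beta_j/|z|\big)|\varphi_{j+1}|^2.$$
Now use the identity
$$\ell_j|\varphi_j'|^2-w_j|\varphi_{j+1}|^2=\frac{|g_{j+1}-g_j|^2}{2\sinh\delta_j}+\frac{1-\tau_j^2}2\big(|g_{j+1}|^2-|g_j|^2\big).$$
Summing shows that the left side of the second claim is at least
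$$\tfrac12\mathcal E+\tfrac12|g_k|^2-\tfrac12\sum\tau_j^2\big(|g_{j+1}|^2-|g_j|^2\big)-3\sum\tau_j^2\frac{\beta_j}{|z|}|g_{j+1}|^2.$$
Since $\tau_j^2\le\delta_j/2$, the first claim, Cauchy–Schwarz and (5.1) bound the last two terms by $C\Lambda^{-1/4}\mathcal E$ and $C\mathcal E/\Gamma$, with $C$ independent of $\Gamma$. Fix $\Gamma$, and take $\Lambda$ large, so that each is at most $\mathcal E/8$. □

Call $\chi$ *admissible from $p$* at $z$ if $|z|\ge\Gamma\beta_p$ and
$$\chi_p=1,\qquad\chi_p'=\beta_p^2+az,$$
where $\operatorname{Im}a\le0$ if $\operatorname{Im}z>0$, and $a\le0$ if $z<0$. Then $Q(\xi_p)\ge|g_p|^2$, so the lemma gives
$$\operatorname{Im}(zD(z))>0\quad(\operatorname{Im}z>0),\qquad\xi-\xi_k<D(-t)\le3r^2.\tag{5.4}$$

**LEMMA 5.4** (closely spaced poles). *There is an absolute constant $\omega_0\in(0,\frac1{16}]$ with the following property. Let $2\Gamma\beta_q\le t\le\frac14$, and let $p$ be the first index with $\beta_p\le t/(2\Gamma)$. Suppose that $\delta_j\le\epsilon$ whenever $j<p$ and $\beta_j\le4t$, and that $\epsilon\le\omega\le\omega_0$. Then on the segment $\arg z=\omega$, $t/2\le|z|\le2t$, the function $S(z)=U_p(z)/(tz)$ satisfies*
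$$|S|\le C,\qquad\operatorname{Im}S\ge c,\qquad|S(z)-S(z')|\le C\big(|z-z'|^{1/2}t^{-1/2}+\epsilon/\omega\big).$$

*Proof.* Divide $z$, the $\beta_j$ and the $m_j$ by $t$, and the $U_j$ and $w_j$ by $t^2$. This preserves (3.1) and Lemma 3.2, so we may take $t=1$. Let $p_0$ be the first index with $\beta_{p_0}\le4$. Then $\beta_{p_0}>3$, so $U_{p_0}$ is bounded and Lipschitz on $|z|\le2$.

Put $v_j=U_{p_0}+\sum_{p_0\le l<j}V_l$. We have $w_l=\frac12\beta_l(\beta_l-\beta_{l+1})(1+O(\epsilon))$. Comparing the sum with an integral gives
$$v_j(z)=-\tfrac12z^2\log(\beta_j-z)+\tilde v_j(z)+O(\epsilon/\omega)\qquad(p_0\le j\le p),$$
where the $\tilde v_j$ are uniformly bounded and Lipschitz. The function $\log(\beta-z)$ varies by $O(\epsilon/\omega)$ on $[\beta_{j+1},\beta_j]$, and
$$\int_0^4|\log(\beta-z)-\log(\beta-z')|^2\,d\beta\le C|z-z'|.$$
Since $\ell_j$ is comparable to $\beta_j-\beta_{j+1}$, summing over $p_0\le j<p$ gives
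$$\sum\ell_j|v_j|^2\le C,\qquad\Big(\sum\ell_j|v_j(z)-v_j(z')|^2\Big)^{1/2}\le C\big(|z-z'|^{1/2}+\epsilon/\omega\big).$$

Let $\varphi=\psi/\psi_{p_0}$. We use the quasi-derivative $\varphi_j'-v_j\varphi_j$, as in [SS99]. The vector $(\varphi_j,\varphi_j'-v_j\varphi_j)$ starts at $(1,0)$ and is multiplied at each step by
$$I+\ell_j\begin{bmatrix}v_j&1\\-v_j^2&-v_j\end{bmatrix}.$$
By Gronwall's inequality it is bounded and has the stated modulus of continuity. The same holds for $v_p$, and hence for $\varphi_p$ and $\varphi_p'$. Also $\sum\ell_j|\varphi_j'|^2\le C$.

If $\beta_j\ge|z|/\cos\omega$, then (3.2) gives $\operatorname{Re}R_l\ge1$ for $l\le j$, so $|\varphi_{j+1}|\ge1$. The indices with $0\le\beta_j-|z|/\cos\omega\le20\omega$ satisfy $\sum w_j\ge c\omega$ and $|z-\beta_j|\le C\omega$. Thus (3.3) and (3.4) give $Q(\xi_p)\le C-c/\omega$. For small $\omega_0$ this means $|\varphi_p|^2\operatorname{Im}S\ge c$. Since $\varphi_p$ and $\varphi_p'$ are bounded, $|\varphi_p|\ge c$, and all three claims follow. □

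One consequence is
$$F(-t)\le Cr^2\qquad(t\ge1/r).\tag{5.5}$$
By (3.2), it suffices to find a point $z$ in the upper half-plane, with $|z|$ comparable to $\beta_k$ and $\arg z\ge c$, at which $|U_k(z)|\ge c\beta_k^2$. If $r\ge8\Gamma$, apply the lemma with $t=2\Gamma/r$ and $\epsilon=\omega=\omega_0$. If $r<8\Gamma$, take $z=2\Gamma e^{i\omega}$. Then $\psi$ and $\psi'$ are bounded on $[1,\xi_k]$, and the formula for $U_0$ and (3.3) give $Q(\xi_k)\le C-c/\omega$. A small constant $\omega$ now suffices.

For $t\le2\Gamma$ write $T=\log(tr)$. We assume from now on that $T\ge T_0$, an absolute constant that will be enlarged finitely many times. Let $p(t)$ be the first index with $r_{p(t)}\ge re^{-T/2}$, and put
$$\Delta(t)=\log\frac{\psi_{p(t)}(-t)}{\psi_k(-t)}.$$

**LEMMA 5.5** (loss of memory). *We have $\Delta(t)\ge cT^2$. Let $z=te^{i\omega}$, with $e^{-T}\le\omega\le\pi/2$ or $\omega=\pi$. Let $\chi$ and $\tilde\chi$ be admissible at $z$ from indices at most $p(t)$, with parameters $|a|\le Ct$. Then*
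$$|D/\tilde D-1|\le\exp(CT-c\,\omega\Delta(t)).$$

*Proof.* At $z=-t$ the solution $\psi$ is positive and decreasing. Suppose $l\le k$ and $r_l\ge20r_j$. Lemma 3.2 and (5.1) give
$$\sum_{j\le j'<l}m_{j'}\ge\tfrac13(\beta_j-\beta_l)-\tfrac52\beta_l\ge\tfrac16\beta_j.$$
Summing the string equation yields $-\psi_j'\ge\frac16t\beta_j\psi_l-\frac12\beta_j^2\psi_j$. If $r_l\ge30r_j$, this applies at every node in $[\xi_j,2\xi_j)$, and integrating over that interval gives $\psi_j\ge ctr_j\psi_l$. Between $p(t)$ and $k$ we can use this inequality $cT$ times in succession, each time with $tr_j\ge e^{T/2}$. This proves the first claim.

Write $p=p(t)$. We next show that
$$|\psi_k(z)/\psi_p(z)|\le\exp(CT-c\,\omega\Delta(t)).\tag{5.6}$$
This is clear for $\omega=\pi$. Otherwise consider the region $t/2<|z'|<2t$, $\omega/2<\arg z'<\pi$. There $|\psi_k/\psi_p|\le e^{CT}$: in the left half-plane because $|R_j|\le1$, and in the right half-plane by Lemma 5.3, (3.4) and the bound
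$$|U_j(z')|\le|z'|J_j/\sin(\arg z').$$
On $[-2t,-t]$ the ratio is at most $e^{-\Delta(t)}$, and this segment has harmonic measure at least $c\omega$ at $z$. So (5.6) follows.

For the admissible solution $\chi$, Lemmas 3.2 and 5.3 show that $|\chi(\xi)|/r$ and $r|\chi'(\xi)|$ are each at most $e^{CT}\mathcal E^{1/2}$. Their product is at least $ce^{-T}Q(\xi)\ge ce^{-T}\mathcal E$. Consequently
$$e^{-CT}r^2\le|\chi/\chi'|\le e^{CT}r^2,\tag{5.7}$$
both at $\xi$ and, by the same argument, at $\xi_p$.

Lemma 5.3 also gives $Q(\xi_p)\ge\frac12\beta_p^2|\chi_p|^2$, whereas $Q$ is negative for $\psi$. Hence $|\chi_p'/\chi_p-U_p|\ge e^{-CT}r^{-2}$. Evaluating the Wronskian of $\chi$ and $\psi$ at $\xi_p$ and at $\xi$, we deduce
$$|\chi_p/\chi(\xi)|\le e^{CT}|\psi_k/\psi_p|.$$
The same holds for $\tilde\chi$. Finally, $|D/\tilde D-1|$ is the modulus of the Wronskian of $\chi$ and $\tilde\chi$ divided by $|\chi'(\xi)\tilde\chi(\xi)|$. Evaluate that Wronskian at $\xi_p$, and apply (5.7) and (5.6). □

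For admissible $\chi$, define
$$h(z)=\arg(zF)+\arg(zD)-2\arg z,$$
with each argument in $(0,\pi]$. This is a branch of $\arg(FD)$. By (5.3) and (5.4) it satisfies $-2\arg z\le h\le2\pi$ and vanishes on the negative axis.

**LEMMA 5.6** (no reflection). *Suppose $e^{-T}\le\omega\le\omega_0$ and $t\rho\le\omega^6$. If $\chi$ is admissible at $te^{i\omega}$ from an index at most $p(t)$, with $a=0$, then*
$$|h(te^{i\omega})-\pi|\le C\omega^{1/4}+C\exp(CT-c\,\omega\Delta(t)).$$

*Proof.* By Lemma 5.5, it suffices to obtain the bound $C\omega^{1/4}$ for one solution $\tilde\chi$ of the kind allowed there. Let $p$ be as in Lemma 5.4. Let $\varphi$ and $\vartheta$ be the solutions with
$$(\varphi_p,\varphi_p')=(1,\beta_p^2),\qquad(\vartheta_p,\vartheta_p')=(0,z).$$
Evaluating at $\xi$, define the real rational functions
$$f_1=\varphi/\vartheta,\qquad f_2=\varphi'/\vartheta',\qquad f_3=z\vartheta/\vartheta'.$$
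On the half-annulus $\Omega=\{t/2<|z|<2t,\ \operatorname{Im}z>0\}$, Lemma 5.3 gives $Q(\xi)>0$ for $\vartheta$ and for every $\varphi+a\vartheta$ with $\operatorname{Im}a\le0$. Hence $\operatorname{Im}f_1<0$, $\operatorname{Im}f_2<0$ and $\operatorname{Im}f_3>0$ on $\Omega$.

Put $N=\sqrt{tr}$. We claim that each $f_l$ has at most $CN$ zeros and poles in $(t/2,2t)$. Let $t/4\le|z|\le4t$. The part of $[\xi_p,\xi]$ with $R\le r_j<2R$ has length at most $CR^2$, and there $\sum|V_j|\le Ct/R$. On that part the norm $|\varphi|+(R^3/t)^{1/2}|\varphi'|$ grows by a factor of at most $\exp(C\sqrt{tR})$. Multiplying over dyadic $R$ gives $|\varphi(\xi)|\le e^{CN}$.

At $z=-t$ we have $\varphi\varphi'>0$ throughout, so $\varphi(\xi)\ge1$. Jensen's inequality in the annulus now bounds the number of zeros of $\varphi(\xi)$ in $[t/2,2t]$ by $CN$. The zeros and poles of each $f_l$ alternate, and no cancellation occurs, because the Wronskian of $\varphi$ and $\vartheta$ is nonzero. The claim follows.

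Put $\omega_1=\omega^2/N$. Each $\arg f_l$ is bounded and harmonic in $\Omega$. Its boundary values on $(t/2,2t)$ are multiples of $\pi$, with at most $CN$ jumps. If $s$ is at distance $\epsilon t$ from the nearest jump or endpoint, then $|\sin\arg f_l(se^{i\omega_1})|\le C\min\{1,\omega_1/\epsilon\}$. Integrating,
$$\int_{t/2}^{2t}|\sin\arg f_l(se^{i\omega_1})|\,\frac{ds}t\le CN\omega_1\log\frac1{N\omega_1}\le C\omega^2\log\frac1\omega.\tag{5.8}$$

The solution $\psi$ is proportional to $\varphi+a(z)\vartheta$, where $a(z)=(U_p(z)-\beta_p^2)/z$. Let $a_0=a(te^{i\omega_1})$. By (5.2), $\eta N\le\sqrt{t\rho}\le\omega^3$, so $\eta/\omega_1\le\omega$. Apply Lemma 5.4 with $\epsilon=\eta$ and angle $\omega_1$. It gives $|a_0|\le Ct$, $\operatorname{Im}a_0\ge ct$, and $|a-a_0|\le Ct\omega^{1/4}$ on the segment
$$\Sigma=\{se^{i\omega_1}:|s-t|\le t\sqrt\omega\}.$$

Choose $\tilde\chi=\varphi+\bar a_0\vartheta$, which is admissible throughout $\Omega$. Then
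$$z^2F\tilde D=-f_3^2\,\frac{(f_1+a)(f_1+\bar a_0)}{(f_2+a)(f_2+\bar a_0)}.$$
For real $f$ we have $|f+a_0|\ge c(|f|+t)$. Therefore the harmonic function $\tilde h=\arg(zF)+\arg(z\tilde D)-\pi$, whose values lie in $(-\pi,\pi)$, satisfies
$$|\tilde h|\le C\omega^{1/4}+C\sum_l|\sin\arg f_l|\qquad\text{on }\Sigma.$$
In $\Omega\cap\{\arg z>\omega_1\}$, harmonic measure at $te^{i\omega}$ has density at most $C/(t\omega)$ on $\Sigma$ and mass at most $C\sqrt\omega$ elsewhere. With (5.8) this gives $|\tilde h(te^{i\omega})|\le C\omega^{1/4}$, as required. □

*Proof of Proposition 5.2.* We first convert information about $h$ into decay. Let $0\le\omega'\le\omega\le\frac12$ with $\omega>0$. Suppose that $\chi$ is admissible and analytic in $z$ on the region
$$t\omega<|z|<t/\omega,\qquad\omega'<\arg z\le\pi,$$
and that $h\ge h_0$ on the side $\arg z=\omega'$, where $|h_0|\le C$. Then
$$t\frac d{dt}\log(FD)(-t)\le-\frac{h_0}\pi+C\omega.\tag{5.9}$$
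Indeed, by the Cauchy–Riemann equations the left side is the angular derivative of $h$ at $-t$. In the variable $\log z$ the region is a rectangle, and we compare $h$ with the linear function $h_0(\pi-\arg z)/(\pi-\omega')$. The two ends are at distance $\log(1/\omega)$, so they contribute $O(\omega)$.

For $e^{T_0}/r\le t\le2\Gamma$, let $\Pi(t)=(FD)(-t)$, where $\chi$ has $a=0$ and starts from the first index with $r_p\ge re^{-3\lfloor T\rfloor/4}$. By (5.4) and (5.5), $\Pi\le Cr^4$. By Lemma 5.5, the jumps of $\log\Pi$ at integer values of $T$ have total size at most $C$. Between the jumps, (5.9) with $\omega'=\omega=e^{-T/8}$ and $h_0=-2\omega$ gives
$$t(\log\Pi)'\le Ce^{-T/8}.\tag{5.10}$$

Suppose in addition that, for a sufficiently large constant $C_2$,
$$\omega\ge e^{-T/8},\qquad t\rho\le\omega^7,\qquad\omega\Delta(s)\ge C_2T\quad(t\omega\le s\le t/\omega).$$
If $\omega\le\omega_0$, then Lemma 5.6 applies at each point $se^{i\omega}$, and (5.9) gives
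$$t(\log\Pi)'\le-1+C\omega^{1/4}.\tag{5.11}$$
If $\omega>\omega_0$, this inequality follows from (5.10) without any hypothesis.

We use (5.11) twice, for $t\le1/\rho$. Since $\Delta(s)\ge cT^2$, we may first take $\omega=C/T+(t\rho)^{1/7}$. Integrating gives
$$\Pi(t)\le Cr^4e^{-T/2},\tag{5.12}$$
at every point $\xi\in[1,\xi_*]$.

This improves the bound on $\Delta$. Fix $t\le1/\rho$ and the solution $\chi$ defining $\Pi(t)$. Let the point of evaluation move from the first node beyond $r^2/4$ to the node $r^2$. By (5.12) and Lemma 5.5, $FD\le Cr^4e^{-T/2}$ throughout this interval, so
$$\frac d{d\xi}\log\frac\chi\psi=\frac1D+\frac1F\ge\frac{ce^{T/4}}{r^2}.$$
The Wronskian $\chi\psi(1/D+1/F)$ is constant. At the two end nodes, $1/D+1/F$ lies between $cr^{-2}$ and $e^{CT}r^{-2}$, by (5.4), (5.7) and $|U_j(-t)|\le tJ_j$. So $\log(\chi\psi)$ changes by at most $CT$, while $\log(\chi/\psi)$ increases by at least $ce^{T/4}$. We conclude that $\Delta(t)\ge ce^{T/4}$.

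We may therefore take $\omega=e^{-T/8}+(t\rho)^{1/7}$ in (5.11). The integral of $\omega^{1/4}\,dt/t$ over $e^{T_0}/r\le t\le1/\rho$ is now at most $C$. Set $\xi=\xi_*$, so that $r=r_q$. If $r/\rho\ge e^{T_0}$, then (5.10), (5.11) and (5.2) give
$$\Pi(2\Gamma)\le C\,\Pi(1/\rho)\le Cr^4\eta^2.$$

Finally, take the solution with $\chi_0=1$ and $\chi_0'=1+\varrho(z)$. It is admissible for $|z|\ge\Gamma$, because its parameter is $a=1/z-U_0(z)/z$. For this solution,
$$(FD)(-2\Gamma)\le Cr^4\eta^2.$$
This follows from Lemma 5.5 if $r/\rho\ge e^{T_0}$. Otherwise $\eta\ge c$, and it follows from (5.4) and (5.5).

On $(\Gamma,\Gamma K)$ the boundary values of $\varrho$ are nonzero and purely imaginary. There $\chi=\bar\psi$, the Wronskian of the two solutions is nonzero, and hence $h=\pi$. Apply (5.9) with $\omega'=0$ and $\omega=\max\{\Gamma/t,\,t/(\Gamma K)\}$, and integrate from $2\Gamma$ to $\Gamma K/2$. Together with (5.3) and (5.4), this gives
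$$\ell_*^2\le(FD)(-\Gamma K/2)\le Cr^4\eta^2/K.$$
Since $K$ is large, $\ell_*<\xi_q$, and so $\ell_*=\ell_q/2$. Thus $\delta_q\le\ell_q/(2\xi_q)\le C\eta/\sqrt K$, which is the assertion. □

## 6. Comparison with Steepest Descent.

Theorems 4.1 and 5.1, together with (2.3), give the rate for a fixed condition number.

**COROLLARY 6.1.** *Fix $\kappa\ge\kappa_0$. As $k\to\infty$,*
$$\exp\Big(-2-\frac{2\log^2k}{\log(c\kappa)}\Big)\le E_k(\kappa)\le\exp\Big(-\big(\tfrac12-o(1)\big)\frac{\log^2k}{\log\log k}\Big).$$

When the accuracy is a power of the condition number, the two theorems give the same exponent.

**COROLLARY 6.2.** *Fix $m>0$. As $\kappa\to\infty$, the least $k$ with $E_k(\kappa)\le\kappa^{-m}$ is $\kappa^{s(m)+o(1)}$, where*
$$s(m)=\min_{g=1,2,\ldots}\Big(\frac{g+1}4+\frac m{2g}\Big).$$

*Proof.* We have $P(k,\Lambda)=\max_{g\ge0}k^{2g}\Lambda^{-g(g+1)/2}$, the maximum being over integers. So for $X>1$, the inequality $P(k,\Lambda)\ge X$ holds exactly when $k\ge\min_{g\ge1}\Lambda^{(g+1)/4}X^{1/(2g)}$. Apply this to both theorems, noting that $\log^4k=\kappa^{o(1)}$ when $k$ is at most a fixed power of $\kappa$. □

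For example, $s(1)=1$, $s(3)=\frac32$ and $s(6)=2$, and $s(m)\sim\sqrt{m/2}$ for large $m$.

Steepest descent with an exact line search reduces $\|Ax\|$ by the factor $(\kappa-1)/(\kappa+1)$ or better at every step [LO08, Section 7]. For each fixed $m$ it reaches accuracy $\kappa^{-m}$ in $O(\kappa\log\kappa)$ iterations. BFGS applied to $\|Ax\|^2$ needs only $O(\sqrt\kappa\log\kappa)$. By contrast, the worst-case exponent of BFGS on $\|Ax\|$ exceeds $1$ as soon as $m>1$. No bound polynomial in $\kappa$ and the number of digits of accuracy holds for it uniformly in the dimension.

As noted in [LO08], Dixon's theorem [Dix72] applies to the norm. Our bounds therefore also hold for DFP and the rest of the convex Broyden class with an exact line search.

## 7. Conclusions.

The independence of conditioning observed in [LO08] concerns the limit $k\to\infty$ in a fixed dimension. When the dimension exceeds $k$, conditioning governs the worst case, and at high accuracy it costs BFGS more than it costs steepest descent.

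For fixed $\kappa$, the exponents in Corollary 6.1 differ by a factor of order $\log\log k$, and we have not closed this gap. Our lower bound requires $\kappa\ge\kappa_0$ and uses the scaling in (2.1), and we have not estimated $\kappa_0$. The reduction to a string depends on the exact line search, so the corresponding question for Armijo–Wolfe line searches is not addressed here.

## REFERENCES

[AL86] O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numerische Mathematik*, 48:499–523, 1986.

[BP00] S.V. Breimesser and D.B. Pearson. Asymptotic value distribution for solutions of the Schrödinger equation. *Mathematical Physics, Analysis and Geometry*, 3:385–403, 2000.

[Che26] Y. Chen. Arbitrarily slow linear convergence of nonsmooth BFGS despite identical local variational data. arXiv:2612.20730, 2026.

[Dix72] L.C.W. Dixon. Quasi-Newton techniques generate identical points. II. The proofs of four new theorems. *Mathematical Programming*, 3:345–358, 1972.

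[DJYZ26] L. Ding, Q. Jin, J. Yang, and B. Zhou. On the complexity of the BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009, 2026.

[GL18] J. Guo and A.S. Lewis. Nonsmooth variants of Powell's BFGS convergence theorem. *SIAM Journal on Optimization*, 28:1301–1311, 2018.

[JJM24] Q. Jin, R. Jiang, and A. Mokhtari. Non-asymptotic global convergence rates of BFGS with exact line search. arXiv:2404.01267, 2024.

[KK74] I.S. Kac and M.G. Krein. On the spectral functions of the string. *American Mathematical Society Translations, Series 2*, 103:19–102, 1974.

[LO08] A.S. Lewis and M.L. Overton. Behavior of BFGS with an exact line search on nonsmooth examples. Optimization Online, 2008.

[Naz79] L. Nazareth. A relationship between the BFGS and conjugate gradient algorithms and its implications for new algorithms. *SIAM Journal on Numerical Analysis*, 16:794–800, 1979.

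[Rem11] C. Remling. The absolutely continuous spectrum of Jacobi matrices. *Annals of Mathematics*, 174:125–171, 2011.

[SS99] A.M. Savchuk and A.A. Shkalikov. Sturm–Liouville operators with singular potentials. *Mathematical Notes*, 66:741–753, 1999.

[Xie26] Y. Xie. BFGS on convex nonsmooth functions: convergence and failure. arXiv:2611.39599, 2026.
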